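# A sharp threshold for map-equation word clustering in Dirichlet corpora with many topics

Claude

*Autonomous unpublished manuscript*

**Abstract.** TopicMapping chooses the number and initial content of its topics by minimizing the map equation on a filtered network of co-occurring words. We determine this minimum on the Dirichlet benchmark introduced with the method. We take $K\to\infty$ topics of comparable size, no generic words, at least polynomially many words and documents, and a fixed total concentration $\theta=K\alpha$. There is an explicit threshold $\theta^*\approx2.85$. Up to it, the optimal partition groups almost every word with its dominant topic. Above it, the optimum retains topics of total probability $\theta^*/\theta$ and scatters the words of the others among them. The topics that disappear are the largest ones. For equal topic sizes, about $\theta^*/\alpha$ topics survive, and exponentially many choices of survivors are optimal up to a vanishing number of bits. For much stronger mixing, $(\frac12+\varepsilon)\log_2K\le\theta\le K^{1/4}$, one module absorbs almost all words.

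---

Topic models such as latent Dirichlet allocation (LDA) [1] describe a document as a mixture of word distributions. They are usually fitted by local optimization, so the answer depends on the starting point. Lancichinetti *et al.* [2] showed that the likelihood has many nearly equivalent solutions, and that fitting it tends to split large topics and merge small ones. Their algorithm, TopicMapping, starts from a different objective. It links words that co-occur significantly often, clusters this network by minimizing the map equation [3], and refines the clusters by likelihood optimization.

The same questions can be put to the new objective. Given ample data and perfect optimization, are its clusters the true topics? If not, which topics are lost? Is the optimum essentially unique?

To our knowledge, the evidence so far is numerical [2,4], and later network methods changed the objective or the model [5,6]. Several limitations of community detection are known. Modularity and the map equation can merge small communities [7,8], the map equation can cut elongated communities into pieces [9], and modularity can have many near-optimal partitions [10]. Limits of optimal modularity partitions have been found for block models [11] and geometric graphs [12]. These results do not cover the word network, in which every node mixes several of a growing number of topics.

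Here we answer the three questions for the synthetic benchmark of Ref. [2], without generic words and in the limit of many topics of comparable size. We optimize over all partitions, with any number of modules. The failure that appears differs from merging and splitting: beyond a critical level of mixing, some topics are dissolved so that the others can form more cohesive modules.

## I. The word network of the benchmark

There are $K$ topics, with sizes $\pi_1\le\dots\le\pi_K$ summing to one. We write $\pi(A)=\sum_{k\in A}\pi_k$ and $\theta=K\alpha$, where $\alpha$ is the mixing parameter of Ref. [2].

Each of $N$ words $a$ independently draws a *profile* $u_a\sim\mathrm{Dirichlet}(\theta\pi_1,\dots,\theta\pi_K)$. Topic $k$ uses word $a$ with probability $p(a|k)=u_{ak}/\sum_bu_{bk}$. Each of $D$ documents draws its topic proportions from the same Dirichlet law and then draws $L$ words. The fraction of generic words is zero. Throughout, we assume

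$$
K\to\infty,\qquad B^{-1}\le K\pi_k\le B,\qquad N\ge K^3,\qquad D\ge N^3, \tag{1}
$$

where $B$, the length $L\ge2$ and the $p$-value of the filter are fixed.

We build the network as in TopicMapping (see Methods). The *saving* $S(P)$ of a partition $P$ is the code length of the one-module partition minus that of $P$. Infomap searches for its maximum, $S_{\max}$. We call $P$ *near-optimal* if $S(P)\ge S_{\max}-o(1)$. The *agreement* $\mathrm{ag}(P,P')$ is the fraction of words classified alike under the best one-to-one matching of modules.

For a set $A$ of topics, let $\kappa_A(u)$ be the topic in $A$ on which $u$ is largest, and let $P_A$ group the words by $\kappa_A$. The correct answer is $P_{\rm all}$, which groups words by their dominant topic.

## II. Fewer topics can give a shorter code

We first describe the mechanism informally. One step of a random walk on the network amounts to drawing a topic from the current word's profile and then a word from that topic. If module $k$ holds a share $y_k$ of topic $k$, the walk stays in its module with probability about $\sum_k\pi_ky_k^2$. The saving is this probability times $\log K$, to leading order. Since the shares are squared, it can pay to abandon some topics and raise the shares of the rest.

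In $P_A$, each retained topic has share close to $\lambda(\theta\pi(A))$, where

$$
\lambda(\xi)=\frac1\xi\int_0^\infty\big(1-e^{-\xi E_1(t)}\big)\,dt=\int_0^\infty e^{-t-\xi E_1(t)}\,dt,
\qquad E_1(t)=\int_t^\infty\frac{e^{-v}}v\,dv. \tag{2}
$$

This is the mean largest part of the Poisson–Dirichlet distribution [13], and $\lambda(1)$ is the Golomb–Dickman constant [14]. The staying probability of $P_A$ is therefore about $\Omega(\theta\pi(A))/\theta$, with

$$
\Omega(\xi)=\xi\,\lambda(\xi)^2 .
$$

We prove in Sec. S3 that $\Omega$ has exactly one critical point $\theta^*$, its maximum. Numerically, $\theta^*\approx2.85$ and $\Omega(\theta^*)\approx0.461$; no proof uses these decimals. Among the partitions $P_A$, the best thus have $\pi(A)=\min(1,\theta^*/\theta)$.

## III. The largest topics are lost first

Our main result shows that no other partition does better, and identifies the best sets $A$. Put

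$$
s=\min(1,\theta^*/\theta),\qquad \ell=\lambda(s\theta),\qquad r=s\ell^2,
$$
$$
\gamma(r)=(2-r)\log(2-r)-(1-r)\log(1-r).
$$

Form $A_0$ by taking topics in increasing order of size until their total is at least $s$. Let $\bar\pi$ be the last size taken, and define

$$
\delta(A)=\sum_{k\in A\triangle A_0}\pi_k\,\big|\log(\pi_k/\bar\pi)\big| .
$$

For a set of total size $s$, the condition $\delta(A)\to0$ says that it consists of the smallest topics, up to near-ties and a vanishing remainder.

**Theorem 1.** *Assume (1) and fix $\theta>0$. With probability tending to one, the following hold.*

*(a) The optimal saving is*
$$
S_{\max}=\ell^2\sum_{k\in A_0}\pi_k\log\frac s{\pi_k}-\gamma(r)+o(1).
$$

*(b) For every near-optimal $P$ there is a set $A$ with $\pi(A)\to s$, $\delta(A)\to0$ and $\mathrm{ag}(P,P_A)\to1$.*

*(c) If $|\pi(A)-s|\le B/K$ and $\delta(A)\to0$, then $P_A$ is near-optimal.*

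The threshold does not depend on the document length, the $p$-value or the topic sizes allowed by (1). Sizes matter at the next order, where smaller modules have shorter codewords and are therefore preferred.

**Corollary.** *Under the same assumptions, every near-optimal $P$ satisfies*
$$
\mathrm{ag}(P,P_{\rm all})\to\min(1,\theta^*/\theta).
$$
*If the topics have equal sizes, the set in (b) has $(1+o(1))\min(K,\theta^*/\alpha)$ elements, and $P_A$ is near-optimal for every set $A$ of $\lceil sK\rceil$ topics. For two such sets chosen independently and uniformly, the agreement tends in probability to $s/(2-s)$.*

As an example, scale up the unequal benchmark of Ref. [2], in which a fifth of the topics carry 60% of the text. The large topics begin to disappear at $\theta^*$. At $2.5\,\theta^*$ almost all of them are gone, while almost every small topic still has a module.

This loss is caused by the objective. The topics are almost surely linearly independent, so for $L\ge3$ and known $\theta$ they are determined by the word moments up to third order [15].

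## IV. Stronger mixing leaves a single module

The two-level code has an overhead of about two bits per step when the walk usually changes module. For large $\theta$, the saving no longer covers it.

**Theorem 2.** *Assume (1), $\theta\to\infty$ and $\theta\le K^{1/4}$. With probability tending to one, the following hold.*

*(a) If $\liminf\theta/\log_2K>1/2$, every near-optimal partition has a module containing a fraction $1-o(1)$ of the words.*

*(b) If $\limsup\theta/\log_2K<\Omega(\theta^*)/2$, no near-optimal partition has such a module.*

This fixes the order of the second transition. We do not determine what happens between the two constants.

## V. Conclusions

In the regime of Theorem 1, the clustering objective of TopicMapping recovers the dominant-topic partition exactly when $K\alpha\le\theta^*$. Below the threshold, this is a guarantee for both equal and unequal topic sizes. Above it, the objective sacrifices large topics, whereas the likelihood studied in Ref. [2] sacrifices small ones. For equal sizes it also becomes highly degenerate.

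The results concern global optima and near-optima of the two-level map equation. They do not describe Infomap's search or the later likelihood refinement. In particular, they allow leftover modules holding a vanishing fraction of the words, which the refinement might enlarge.

The results are also asymptotic. For equal sizes and $\theta=\theta^*$, the explicit terms of Theorem 1(a) become positive only near $K\approx2500$. The regime of partial loss should therefore be expected with thousands of topics, and we make no claim about the experiments with $K=20$ in Ref. [2].

## VI. Methods

### A. Building the network

Let $\omega_a^d$ count word $a$ in document $d$. Put $n_a=\sum_d\omega_a^d$ and $z_{ab}=\sum_d\omega_a^d\omega_b^d$. Following Ref. [2], distinct words are joined with weight $w_{ab}=(z_{ab}-Z_{ab})_+$. Here $Z_{ab}$ is the upper quantile, at the chosen $p$-value, of the Poisson law with mean $n_an_b/D$.

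### B. The map equation

Normalize the weights so that $\sum_{a,b}w_{ab}=1$, and let $p_a=\sum_bw_{ab}$. Module $i$ has volume $p_i=\sum_{a\in i}p_a$, internal weight $e_i=\sum_{a,b\in i}w_{ab}$ and exit rate $q_i=p_i-e_i$. With $q=\sum_iq_i$, the code length in nats is [3]

$$
q\log q-2\sum_iq_i\log q_i+\sum_i(p_i+q_i)\log(p_i+q_i)-\sum_ap_a\log p_a .
$$

Only the last term remains for a single module. Hence

$$
S=\sum_ie_i\log\frac1{p_i}-\sum_ip_i\,g(e_i/p_i)-q\log q, \tag{3}
$$

where $g(x)=(2-x)\log(2-x)-2(1-x)\log(1-x)$. Modules of zero volume contribute zero.

### C. Asymptotic conventions

The proofs construct events whose probability tends to one. All limits hold along every sequence of corpora in these events, so partitions and topic sets may depend on the data. Positive constants $c,C$ depend only on the fixed parameters.

---

# Supplementary Information

## Outline

- Sec. S1 collects facts about the profiles.
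- Sec. S2 replaces the filtered network by a low-rank one.
- Sec. S3 solves the variational problem that defines $\theta^*$.
- Sec. S4 describes all partitions with a large saving.
- Secs. S5 and S6 prove the results of the main text.

In Secs. S1 and S2, $\theta$ may vary between a positive constant and $K^{1/4}$.

## S1. Dirichlet profiles

We use the gamma-process representation [13]. Let $\Pi_k$ be independent Poisson processes on $(0,\infty)$ with intensities $\theta\pi_ke^{-t}dt/t$. Let $G_k$ be the sum of the points of $\Pi_k$, and $J_k$ its largest point. Then $u=G/\sum_kG_k$ has the law of a profile and is independent of $\sum_kG_k$, whose mean is $\theta$. Thus $\mathbb E\phi(u)=\mathbb E\phi(G)/\theta$ whenever $\phi$ is homogeneous of degree one.

If $\xi=\theta\pi(H)$, the largest point of $\bigcup_{k\in H}\Pi_k$ has distribution function $e^{-\xi E_1(t)}$. Since $\int E_1=1$ and $\int E_1^2=2\log2$, the sum of the other points has mean

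$$
\int_0^\infty\big(\xi E_1-1+e^{-\xi E_1}\big)\,dt\le\xi^2. \tag{S1}
$$

Taking $H=\{k,l\}$ gives $\mathbb E\min(u_k,u_l)\le4\theta B^2/K^2$. Taking $H=\{k\}$ lets us replace $G_k$ by $J_k$. So, uniformly in $y\in[0,1]^K$,

$$
\mathbb E\max_ky_ku_k=\frac1\theta\int_0^\infty\Big(1-e^{-\theta\sum_k\pi_kE_1(t/y_k)}\Big)dt+O(\theta/K), \tag{S2}
$$

with $E_1(\infty)=0$.

Now let $\theta\pi(A)$ stay in a compact subset of $(0,\infty)$. By (S1), $\sum_{k\in A}(G_k-J_k)\to0$ in mean. The difference between the two largest points of $\bigcup_{k\in A}\Pi_k$ is bounded away from zero in probability. Two facts follow.

- With probability tending to one, $\kappa_A$ equals $\kappa_A'=\arg\max_{k\in A}J_k$. The variables $E_1(J_k)$ are independent exponentials with rates $\theta\pi_k$, so $\mathbb P(\kappa'_A=k)=\pi_k/\pi(A)$.
- Let $\mathrm{gap}_A(u)$ be the difference between the two largest coordinates of $u$ in $A$. For fixed $\theta$, it is bounded away from zero in probability.

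Write $\langle\cdot\rangle$ for the average over the $N$ words, and put $\hat\pi_k=\langle u_k\rangle$.

**Lemma 1.** *With probability tending to one:*

*(i) $|\hat\pi_k/\pi_k-1|\le K^{-1/4}$ for all $k$;*

*(ii) $\langle\min(u_k,u_l)\rangle\le8\theta B^2/K^2$ for all $k\ne l$;*

*(iii) $|\langle\phi\rangle-\mathbb E\phi|\le K^{-1/4}$ for every $\phi=\max_ky_ku_k$ with $y\in[0,1]^K$, and for the indicators of all events*
$$
\{\kappa_A\in H\},\qquad\{\mathrm{gap}_A\le1/j\},\qquad\{\kappa_{A'}=\rho(\kappa_A)\}.
$$
*Here $A,A',H$ are topic sets, $j\le K$ is a positive integer and $\rho$ is a permutation of the topics.*

*Proof.* Use $N\ge K^3$. Hoeffding's inequality gives (i), and the multiplicative Chernoff bound gives (ii). For (iii), round $y$ to a grid of mesh $1/K$. This leaves $e^{O(K\log K)}$ functions with values in $[0,1]$. Each deviates by more than $K^{-1/4}/2$ with probability at most $2e^{-K^{5/2}/2}$. ∎

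On this event, for the sets $A$ just considered,

$$
\sum_{k\in A}\Big|\langle1\{\kappa_A=k\}\rangle-\frac{\pi_k}{\pi(A)}\Big|\to0. \tag{S3}
$$

For fixed $\theta$ and any set $X$ of words, we also have

$$
\langle\mathrm{gap}_A1_X\rangle\to0\quad\Longrightarrow\quad\langle1_X\rangle\to0, \tag{S4}
$$

because $1_X\le j\,\mathrm{gap}_A1_X+1\{\mathrm{gap}_A\le1/j\}$ for every $j$.

## S2. Reduction to a low-rank network

Define $V_{ab}=\sum_ku_{ak}u_{bk}/\hat\pi_k$. Every row of $V$ has average one, and $V_{ab}\le2BK$. For a module $i$, put

$$
m_i=\langle1_i\rangle,\qquad y_{ik}=\frac{\langle u_k1_i\rangle}{\hat\pi_k},\qquad e_i^0=\sum_k\hat\pi_ky_{ik}^2 .
$$

Then $\sum_iy_{ik}=1$ and $\sum_k\hat\pi_ky_{ik}=m_i$. In the network $V/N^2$, the module has volume $m_i$ and internal weight $e_i^0$. Let $S_0$ be the saving (3) for this network, and let

$$
U=\sum_ie_i^0\log(1/m_i)
$$

be its first term. Note that $S_0=U+O(1)$.

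We shall use the following continuity property.

**(C)** *The last two terms of (3) change by $o(1)$ if the vectors $(p_i)$ and $(e_i)$ change by $o(1)$ in total absolute value.*

To see this, approximate $g$ uniformly by a polynomial $\tilde g$. The function $p\,\tilde g(e/p)$ has bounded gradient on the cone $0\le e\le p$. For the last term, use $q=1-\sum_ie_i$.

**Lemma 2.** *With probability tending to one, $\max_P|S(P)-S_0(P)|=o(1)$.*

*Proof.* Condition on profiles satisfying Lemma 1. The mean frequency of word $a$ is $f_a=\sum_k\pi_kp(a|k)=(1+O(K^{-1/4}))/N$. The second moments of the Dirichlet law give, for $a\ne b$,

$$
\mathbb Ez_{ab}=\frac{DL(L-1)}{1+\theta}\Big[\sum_k\pi_kp(a|k)p(b|k)+\theta f_af_b\Big].
$$

Each $z_{ab}$ and each $n_a$ is a sum of independent terms in $[0,L^2]$, with total mean at least $cN$. By Chernoff's bound, all of them are within a factor $1\pm N^{-1/3}$ of their means with probability tending to one. A fixed Poisson quantile differs from a large mean by at most a constant times its square root. Hence $Z_{ab}=(1+O(1/K))DL^2f_af_b$.

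Multiply the weights by $(1+\theta)N^2/(DL(L-1))$. They become

$$
W_{ab}=\big[(1+O(K^{-1/4}))V_{ab}-\tau_{ab}\big]_+,
$$
$$
\tau_{ab}=N^2f_af_b\Big[\frac{L+\theta}{L-1}+O(\theta/K)\Big]\in[0,C\theta].
$$

Since $\min(x,\tau)\le\sqrt{x\tau}$, we get $|W_{ab}-V_{ab}|\le CK^{-1/4}V_{ab}+C\sqrt{\theta V_{ab}}$.

To average the last term, note that $\mathbb E\sqrt{G_k}\le\mathbb E\sum_{t\in\Pi_k}\sqrt t=\Gamma(\frac12)\theta\pi_k$, while $\mathbb E\sqrt{\sum_lG_l}\ge c\sqrt\theta$. Thus $\mathbb E\sqrt{u_k}\le C\sqrt\theta/K$, and

$$
\sqrt\theta\;\mathbb E\Big(\sum_k\frac{u_{ak}u_{bk}}{\pi_k}\Big)^{1/2}
\le\sqrt\theta\sum_k\frac{(\mathbb E\sqrt{u_k})^2}{\sqrt{\pi_k}}\le C\theta^{3/2}K^{-1/2}\le CK^{-1/8}.
$$

The diagonal contributes $O(K/N)$ to the average. By Markov's inequality, with probability tending to one,

$$
\epsilon:=N^{-2}\sum_{a,b}|W_{ab}-V_{ab}|=O(K^{-1/10}).
$$

This remains true after $W$ is normalized to have average one, and then $W_{ab}\le CK$.

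For every partition, $\sum_i|p_i-m_i|$ and $\sum_i|e_i-e_i^0|$ are at most $\epsilon$. By (C), only the first term of (3) needs attention. The bounds $e_i\le p_i\le CKm_i$ give

$$
e_i\,|\log(p_i/m_i)|\le|p_i-m_i|\,(1+\log CK).
$$

So replacing $p_i$ by $m_i$ in that term costs $O(\epsilon\log K)$. Replacing $e_i$ by $e_i^0$ then costs at most $2\epsilon\log K$ over the modules with $m_i\ge K^{-2}$. For the other modules, $e_i,e_i^0\le CKm_i^2$, and their total contribution is $O(K^{-1}\log K)$. ∎

## S3. The variational problem

**Lemma 3.** *Let $\xi>0$ satisfy $\Omega'(\xi)\ge0$. Put $\ell=\lambda(\xi)$, $F(t)=e^{-\xi E_1(t/\ell)}$ and*
$$
\psi(y)=2\int_0^\infty F(t)E_1(t/y)\,dt-y^2,\qquad\psi(0)=0.
$$
*Then $\psi(\ell)=\Omega'(\xi)$, and $\psi(y)<\psi(\ell)$ for all $y>0$ other than $\ell$.*

*Moreover, let $\nu$ be a finitely supported positive measure on $[0,1]$, and put $\Lambda(t)=\int E_1(t/y)\,\nu(dy)$. Then*
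$$
2\int_0^\infty(1-e^{-\Lambda})\,dt-\int y^2\,d\nu\le\Omega(\xi)-\xi\Omega'(\xi)+\int\psi\,d\nu, \tag{S5}
$$
*with strict inequality unless $\Lambda(t)=\xi E_1(t/\ell)$ for all $t$.*

*Proof.* Differentiating (2) gives $\Omega'(\xi)=2\ell\int E_1e^{-\xi E_1}dt-\ell^2=\psi(\ell)$. Since $-y^2\le\psi(y)\le2y-y^2$, the function $\psi$ is continuous at zero and tends to $-\infty$. Integration by parts gives

$$
\psi'(y)=\frac2y\int_0^\infty F(t)e^{-t/y}dt-2y=2\int_0^\infty\big(F'(t)-1\big)e^{-t/y}dt .
$$

The first expression and (2) show that $\psi'(\ell)=0$.

We have $F'(t)=\xi e^{-t/\ell}F(t)/t$, so

$$
t\,(\log F')'(t)=\xi e^{-t/\ell}-t/\ell-1 .
$$

This is strictly decreasing. Hence $F'$ is unimodal, and $F'-1$ changes sign at most twice. By Descartes' rule for Laplace transforms [16], such a transform has no more zeros, counted with multiplicity, than the transformed function has sign changes. So $\psi'$ has at most two zeros on $(0,\infty)$.

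Suppose that $\psi(y)\ge\psi(\ell)$ for some $y\notin\{0,\ell\}$. Since $\psi(\ell)\ge\psi(0)$, there is a global maximum at some $y_1\notin\{0,\ell\}$. The zeros of $\psi'$ are then $\ell$ and $y_1$, both simple, and its signs must be $-,+,-$. The maximum is the larger zero, so $\psi$ decreases strictly on $(0,\ell)$. This contradicts $\psi(\ell)\ge0$.

For (S5), put $\Lambda_*(t)=\xi E_1(t/\ell)$ and integrate the tangent inequality

$$
1-e^{-\Lambda}\le1-F+F\,(\Lambda-\Lambda_*).
$$

The three integrals needed are

$$
2\!\int(1-F)=2\Omega(\xi),\qquad 2\!\int F\Lambda=\int(\psi+y^2)\,d\nu,\qquad 2\!\int F\Lambda_*=\xi\Omega'(\xi)+\Omega(\xi).
$$

Strictness follows from strict concavity. ∎

**The constant $\theta^*$.** We have $\Omega(\xi)\le\xi$. Also $E_1(t)\le e^{-t}$ for $t\ge1$, so $\xi\lambda(\xi)\le1+\log\xi$ for $\xi\ge e$. Thus $\Omega$ vanishes at both ends of $(0,\infty)$ and has a maximum.

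Let $\xi$ be any critical point, so that $\psi\le0$. Apply (S5) to an atom of mass $\xi'\ne\xi$ at $\lambda(\xi')$. The inequality is strict because $\Lambda(t)\sim\xi'\log(1/t)$ as $t\to0$, and it gives $\Omega(\xi')<\Omega(\xi)$. The critical point $\theta^*$ is therefore unique, and $\Omega'>0$ to its left.

From here through Sec. S5, $\theta$ is fixed and $s,\ell,r$ are as in Theorem 1. A *labeling* $\kappa$ assigns to each word a topic or the blank label $0$. Its shares and its value are

$$
y_k=\langle u_k1\{\kappa=k\}\rangle/\hat\pi_k,\qquad R(\kappa)=\sum_k\hat\pi_ky_k^2 .
$$

**Lemma 4.** *Every labeling has $R(\kappa)\le r+O(K^{-1/4})$. If $R(\kappa)\to r$, there is a set $A$ such that*
$$
\pi(A)\to s,\qquad\sum_k\hat\pi_k|y_k-\ell1_A(k)|\to0,\qquad\langle1\{\kappa\ne\kappa_A\}\rangle\to0 .
$$

*Proof.* Set $y_0u_0=0$ and $d=\langle\max_ky_ku_k-y_\kappa u_\kappa\rangle\ge0$. Since $R=\langle y_\kappa u_\kappa\rangle$,

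$$
R+2d=2\langle\max_ky_ku_k\rangle-\sum_k\hat\pi_ky_k^2 .
$$

Apply Lemma 1 and (S2). Then apply (S5) with $\xi=s\theta$ and with $\nu$ placing mass $\theta\pi_k$ at each $y_k$. Either $s=1$ or $\Omega'(\xi)=0$, so $s\Omega'(\xi)=\psi(\ell)$ in both cases. We obtain

$$
R+2d+\sum_k\pi_k\big[\psi(\ell)-\psi(y_k)\big]\le r+O(K^{-1/4}).
$$

All terms on the left are nonnegative, which proves the bound.

If $R\to r$, then $d$ and the sum tend to zero. The continuous function $\psi(\ell)-\psi$ can vanish only at $0$ and $\ell$. The second claimed limit follows with $A=\{k:y_k>\ell/2\}$. It implies $R=\ell^2\pi(A)+o(1)$, which gives the first.

Replacing $y_k$ by $\ell1_A(k)$ changes $d$ by $o(1)$. Hence $\langle\max_{k\in A}u_k-u_\kappa1\{\kappa\in A\}\rangle\to0$. The quantity averaged is at least $\mathrm{gap}_A$ wherever $\kappa\ne\kappa_A$, so (S4) gives the third limit. ∎

## S4. Partitions with a large saving

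A module may contain parts of many topics, and a topic may be spread over many modules. We reduce this situation to a labeling by showing that a small module retains the walk only through topics of which it holds a substantial share. The idea is similar to the description of poorly expanding sets in Johnson graphs [17]. We need an additive error $o(1)$, because merging pairs of topics changes the saving only by a constant.

Define

$$
\Phi(A)=r\log K+\ell^2\sum_{k\in A}\pi_k\log\frac s{K\pi_k}-\gamma(r).
$$

**Lemma 5.** *Suppose that $S_0(P)\ge r\log K-O(1)$. Then $S_0(P)=U(P)-\gamma(r)+o(1)$, and there is a set $A$ with $\pi(A)\to s$ such that*
$$
S_0(P)\le\Phi(A)-c\,\big[1-\mathrm{ag}(P,P_A)\big]+o(1).
$$

*Proof.* **Step 1: constructing a labeling.** Let $H_i=\{k:y_{ik}>m_i^{1/3}\}$. Since $\sum_k\hat\pi_ky_{ik}=m_i$, we have $|H_i|\le2BKm_i^{2/3}$. Label each word of module $i$ by its largest coordinate in $H_i$, or by $0$ if $H_i$ is empty. Put

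$$
x_{ik}=\langle u_k1_i1\{\kappa=k\}\rangle/\hat\pi_k\le y_{ik}.
$$

The shares of this labeling are $y_k=\sum_ix_{ik}$.

Topics outside $H_i$ contribute at most $m_i^{4/3}$ to $e_i^0$. For those inside, Lemma 1(ii) gives

$$
\sum_{k\in H_i}\hat\pi_k(y_{ik}-x_{ik})\le\sum_{\substack{k<l\\ k,l\in H_i}}\langle\min(u_k,u_l)\rangle\le Cm_i^{4/3}.
$$

Consequently,

$$
0\le e_i^0-\sum_k\hat\pi_kx_{ik}^2\le Cm_i^{4/3}. \tag{S6}
$$

**Step 2: the leading order.** Put $R'=\sum_{i,k}\hat\pi_kx_{ik}^2\le R(\kappa)$ and $t_{ik}=\hat\pi_kx_{ik}^2\log\frac1{Km_i}$. By (S6),

$$
U\le R'\log K+\sum_{i,k}t_{ik}+C\sum_im_i^{4/3}\log\frac1{m_i}. \tag{S7}
$$

The last sum is bounded. Since $m_i\ge\hat\pi_kx_{ik}$,

$$
t_{ik}\le\hat\pi_kx_{ik}^2\log(2B/x_{ik})\le C\hat\pi_kx_{ik}. \tag{S8}
$$

So the positive $t_{ik}$ have a bounded sum. The hypothesis and Lemma 4 now force $R'\to r$ and $R(\kappa)\to r$. They also force the negative $t_{ik}$ to have a bounded sum. Let $A$ be the set supplied by Lemma 4.

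**Step 3: retained topics are not split.** Let $i(k)$ maximize $x_{ik}$ over $i$. Since $\sum_ix_{ik}^2\le y_kx_{i(k)k}$,

$$
\sum_k\hat\pi_k(y_k-x_{i(k)k})^2\le R(\kappa)-R'\to0 .
$$

Together with Lemma 4, this gives

$$
\sum_{i,k}\hat\pi_k\big|x_{ik}-\ell\,1\{k\in A,\ i=i(k)\}\big|\to0. \tag{S9}
$$

Let $X$ be the set of words that have $\kappa=\kappa_A$ but lie outside module $i(\kappa_A)$. By (S9), $\langle u_\kappa1_X\rangle\to0$. Since $u_\kappa\ge\mathrm{gap}_A$ on $X$, (S4) gives $\langle1_X\rangle\to0$.

Let $\mu_k$ be the fraction of all words that have $\kappa_A=k$ and lie in $i(k)$. By Lemma 4 and (S3),

$$
\sum_{k\in A}|\mu_k-\pi_k/s|\to0. \tag{S10}
$$

Call $k\in A$ *regular* if $|x_{i(k)k}-\ell|\le\eta$ and $|s\mu_k/\pi_k-1|\le\eta$. Let $\eta\to0$ slowly enough that the other topics of $A$ have total size $o(1)$. The $\mu_k$ of the regular topics then sum to $1-o(1)$.

**Step 4: large modules are negligible.** A regular topic with $m_{i(k)}>K^{-1/2}$ has $t_{i(k)k}\le-c\pi_k\log K$. By Step 2, such topics have total size $O(1/\log K)$. Modules with $m_i>K^{-1/2}$ therefore hold a vanishing fraction of the words, and

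$$
\sum_im_i^{4/3}\big(1+\log(1/m_i)\big)\to0 .
$$

Let $A_i=\{k\in A:i(k)=i\}$. Equations (S6) and (S9) give $\sum_i|e_i^0-\ell^2\pi(A_i)|\to0$, and (S10) gives $\sum_i|m_i-\pi(A_i)/s|\to0$. Hence $\sum_i|e_i^0-rm_i|\to0$. By (C),

$$
S_0=U-g(r)-(1-r)\log(1-r)+o(1)=U-\gamma(r)+o(1).
$$

**Step 5: the cost of merging.** Let $M$ be the set of regular topics that share their module $i(k)$ with another regular topic. Every regular $k$ satisfies

$$
m_{i(k)}\ge(1-\eta)\,\frac{\pi_k}s\,\big(1+B^{-2}1_M(k)\big).
$$

By (S8) and (S9), the terms $t_{ik}$ other than $t_{i(k)k}$ with $k$ regular sum to at most $o(1)$. Insert the displayed bound in the remaining terms. The resulting logarithms are bounded, so $\hat\pi_kx_{i(k)k}^2$ can be replaced by $\pi_k\ell^2$ at a total cost $o(1)$. Using $R'\le r+O(K^{-1/4})$ in (S7), we obtain

$$
S_0\le\Phi(A)-\ell^2\log(1+B^{-2})\,\pi(M)+o(1).
$$

Finally, $k\mapsto i(k)$ is one-to-one on the regular topics outside $M$. So $\mathrm{ag}(P,P_A)\ge1-\pi(M)/s-o(1)$, which completes the proof. ∎

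## S5. Proof of Theorem 1 and the corollary

**The saving of $P_A$.** Let $y_k$ be the shares of the labeling $\kappa_A$, and $m_k$ the module sizes. We have $e_k^0\ge\hat\pi_ky_k^2$. Applying $\log x\le x-1$ to $x=m_k\pi(A)/\pi_k$ gives

$$
U(P_A)\ge\sum_{k\in A}\hat\pi_ky_k^2\log\frac{\pi(A)}{\pi_k}-2\sum_{k\in A}|\pi(A)m_k-\pi_k|. \tag{S11}
$$

The last sum is $o(1)$ by (S3). Lemma 1 and (S2) also give

$$
\sum_{k\in A}\hat\pi_ky_k=\langle\max_{k\in A}u_k\rangle=\pi(A)\,\lambda(\theta\pi(A))+O(K^{-1/4}). \tag{S12}
$$

Suppose that $|\pi(A)-s|\le B/K$. Expanding the square and using (S12),

$$
0\le\sum_{k\in A}\hat\pi_k(y_k-\ell)^2=R(\kappa_A)-r+O(K^{-1/4}).
$$

By Lemma 4, the sum tends to zero and $R(\kappa_A)=r+O(K^{-1/4})$. Thus (S11) yields $U(P_A)\ge\Phi(A)+\gamma(r)-o(1)$. Lemma 5 therefore applies to $P_A$, and its first assertion gives

$$
S_0(P_A)\ge\Phi(A)-o(1). \tag{S13}
$$

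**The optimum.** If $\pi(A)\to s$, writing $\log\frac s{K\pi_k}=\log\frac s{K\bar\pi}+\log\frac{\bar\pi}{\pi_k}$ shows that

$$
\Phi(A)=\Phi(A_0)-\ell^2\delta(A)+o(1). \tag{S14}
$$

Let $P$ be near-optimal. Lemma 2 and (S13), applied to $A_0$, give $S_0(P)\ge\Phi(A_0)-o(1)$. Lemma 5 and (S14) then give

$$
\Phi(A_0)-o(1)\le S_0(P)\le\Phi(A_0)-\ell^2\delta(A)-c\,[1-\mathrm{ag}(P,P_A)]+o(1).
$$

This proves (b). It also gives $S_{\max}=\Phi(A_0)+o(1)$, which is (a) because $|\pi(A_0)-s|\le B/K$. Part (c) follows from (S13) and (S14). ∎

**The corollary.** Let $\pi(A)$ and $\pi(A')$ be bounded below. The exponential variables of Sec. S1 give

$$
\mathbb P(\kappa'_A=\kappa'_{A'})=\frac{\pi(A\cap A')}{\pi(A\cup A')},
$$

a weighted form of Broder's min-hash identity [18]. For $k\ne l$, conditioning on which of the two exponentials is smaller gives

$$
\mathbb P(\kappa'_A=k,\ \kappa'_{A'}=l)\le\frac{2\pi_k\pi_l}{\pi(A)\pi(A')}=O(K^{-2}).
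$$

A one-to-one matching therefore gains only $O(1/K)$ from pairs of different labels. By Lemma 1(iii),

$$
\mathrm{ag}(P_A,P_{A'})=\frac{\pi(A\cap A')}{\pi(A\cup A')}+o(1).
$$

Taking $A'$ to be all topics proves the first assertion, since $1-\mathrm{ag}$ satisfies the triangle inequality. For equal sizes, $\delta$ vanishes identically and $sK=\min(K,\theta^*/\alpha)$. Two independent uniform sets of $\lceil sK\rceil$ topics have $\pi(A\cap A')\to s^2$ in probability. Their agreement thus tends to $s^2/(2s-s^2)=s/(2-s)$. ∎

## S6. Proof of Theorem 2

**A spectral bound.** The matrix $Q_{kl}=\langle u_ku_l\rangle/\sqrt{\pi_k\pi_l}$ is an average of $N$ independent matrices of Frobenius norm at most $BK$. Hence $\mathbb E\|Q-\mathbb EQ\|_F^2\le B^2/K$, and $\|Q-\mathbb EQ\|\le K^{-1/3}$ with probability tending to one. Its mean

$$
\mathbb EQ=\frac{I+\theta\sqrt\pi\sqrt\pi^{\,T}}{1+\theta}
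$$

has one eigenvalue $1$, and all the others equal $1/(1+\theta)$.

The positive semidefinite matrix $V/N$ fixes the constant vector. If $\hat\pi$ is replaced by $\pi$ in its definition, its quadratic form changes by a factor $1+o(1)$, and its nonzero eigenvalues become those of $Q$. Its second eigenvalue is therefore at most $\sigma=(1+o(1))/\theta$. So

$$
e_i^0=m_i^2+v_i,\qquad0\le v_i\le\min(\sigma m_i,\,2BKm_i^2).
$$

Considering separately $m_i$ above and below $\sigma/(2BK)$, we find

$$
v_i\log(1/m_i)\le b\,m_i,\qquad b=\sigma\log\frac{2BK}\sigma=(1+o(1))\frac{\log K}\theta+o(1). \tag{S15}
$$

**The overhead of the code.** Put $\chi(m)=m\log m+(2-m)\log(2-m)$ and $\tilde q=1-\sum_im_i^2$. Since $\sum_iv_i\to0$, property (C) gives

$$
S_0=\sum_i\Big[v_i\log\frac1{m_i}-m_i\chi(m_i)\Big]+\sum_{i\ne j}m_im_j\log\frac{(1-m_i)(1-m_j)}{\tilde q}+o(1).
$$

By $\log x\le x-1$, the double sum is at most $\tilde q^2/\tilde q-\tilde q=0$. It is empty for a single module. Thus

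$$
S_0\le\sum_i\Big[v_i\log\frac1{m_i}-m_i\chi(m_i)\Big]+o(1). \tag{S16}
$$

The function $\chi$ decreases strictly from $\chi(0)=2\log2$ to $\chi(1)=0$.

**Part (a).** Here $\limsup b<2\log2$. Choose a fixed $\eta>0$ with $\chi(\eta)>\limsup b$. In (S16), a module with $m_i\le\eta$ contributes at most $-cm_i$. A larger module contributes at most $-m_i\chi(m_i)+\sigma m_i\log(1/\eta)$. A near-optimal partition has $S_0\ge-o(1)$, so $\sum_im_i\chi(m_i)\to0$. This forces $\max_im_i\to1$.

**Part (b).** Choose $A$ with $\theta\pi(A)\to\theta^*$. Equations (S3), (S11) and (S12) still hold. Since $\theta=O(\log K)$, the Cauchy–Schwarz inequality and (S12) give $R(\kappa_A)\ge(\Omega(\theta^*)-o(1))/\theta$. Also $\log(\pi(A)/\pi_k)=(1-o(1))\log K$, and $\sum_ke_k^0\le\sum_km_k^2+\sigma\to0$. By (S11) and (C),

$$
S_0(P_A)\ge\big(\Omega(\theta^*)-o(1)\big)\frac{\log K}\theta-2\log2-o(1)\ge c\,\frac{\log K}\theta .
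$$

If instead one module holds a fraction $1-o(1)$ of the words, (S15) and (S16) give $S_0\le o(\log K/\theta)$. As $\log K/\theta$ is bounded below, such a partition is not near-optimal. ∎
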